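# Efficient estimation of partially linear single-index models under serial dependence of unknown form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia and Härdle [J. Multivariate Anal. 97 (2006) 1162–1184] proved that the minimum average variance estimator (MAVE) of a partially linear single-index model is asymptotically normal for time series. We show that its covariance can be arbitrarily far from optimal, even for homoscedastic errors, and we construct an estimator that removes the loss.

The errors need only have conditional mean zero given a prescribed set of lags of the data. They may otherwise be heteroscedastic and serially correlated in an unknown way. We assume geometric mixing, bounded index covariates with a continuous component, conditional moments of order above two, identifiability, and a link with Lipschitz derivative. The estimator is then asymptotically at least as accurate as MAVE and as every estimator based on instruments. Under a nondegeneracy condition on long-run variances, it is asymptotically normal and its covariance $V$ is the greatest lower bound for that class.

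Under the same condition, we prove that $V$ is the semi-parametric efficiency bound in two cases. The first has martingale difference errors with a bounded standardized conditional moment of order above two. The second has serially correlated errors, finitely many lags of the covariates in the conditioning set, and data from a bounded Markov chain with densities bounded above and below.

*AMS subject classification:* 62G08; 62G20; 62M10

*Keywords:* Efficiency bound; Long-run variance; Optimal instruments; Serial correlation; Single-index model

## 1. Introduction

A semi-parametric estimator designed for independent data often keeps its limit distribution when it is applied to a time series. It need not keep its optimality. We study this question for the partially linear single-index model (PLSIM)

$$
y_t=\beta_0^\top Z_t+g(\theta_0^\top X_t)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}
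$$

where $Z_t\in\mathbb R^q$, $X_t\in\mathbb R^p$, the link $g$ is unknown, and $\theta_0$ is a unit vector with positive first entry.

Carroll et al. [5] derived efficient estimators for independent data from an exponential family. Xia and Härdle [23, Theorem 1] treated geometrically mixing data with martingale difference errors. They showed that MAVE is asymptotically normal without a root-$n$ pilot estimator. For constant $E(\varepsilon^2|X,Z)$, its covariance is the one found in [5]. They also remarked that normality persists for serially correlated errors, with a covariance that depends on the process.

Both situations leave information unused. In daily records of hospital admissions, such as those analysed in [23], the size of today's error may be predictable from earlier errors. The errors may also be correlated over time, and then the slowly varying components of the covariates are less informative than the quickly varying ones. Weights chosen to offset $E(\varepsilon^2|X,Z)$ capture neither effect.

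Later efficiency results for the PLSIM concern independent observations or independent clusters. Wang et al. [21] studied the homoscedastic model. Ma and Zhu [15] attained the bound under heteroscedasticity of unknown form, and theirs is the closest result for this model. Lian et al. [14] modelled the variance by a second index, and Chen et al. [7] treated longitudinal data. Xu et al. [24] obtained gains in the single-index model from independence between error and covariates, which we do not assume. For mixing data, du Roy de Chaumaray et al. [8] proved a Wilks theorem for the PLSIM.

For time series with a parametric mean, Hansen [10] characterized the greatest lower bound for the covariances of instrumental-variable estimators. Optimal instruments and efficiency in particular classes of such models are studied in [4,11,13,22]. We know of no corresponding result for (1.1).

In this paper we obtain the following results, under the conditions listed in Section 5.

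1. We construct an estimator that attains the analogue $V$ of Hansen's bound for the PLSIM (Theorem 1). It needs no martingale assumption and no root-$n$ pilot. It also needs no model or smoothness for the conditional variance, the autocovariances or the conditional means of the covariates.
2. We show that no regular estimator of any kind improves on $V$ in the two cases described in the abstract (Theorem 2). They correspond to the setting of Theorem 1 of [23] and to that of the remark following it.
3. We show that the ratio of the MAVE variance to $V$ is unbounded in both cases, even for homoscedastic errors (Section 3).

Several ingredients are standard: growing sets of instruments [6,17], ridge regularization of their covariance [3], centring given the nonparametric argument [18], subseries variance estimation [2], and one-step estimation with sample splitting [19]. The lower bounds use tilting of conditional laws, as in [22], and the description of a Markov chain by the law of consecutive observations, as in [1]. The main difficulty is that the optimal instrument solves an integral equation under an infinite-dimensional constraint, and nothing is known about the rate at which it can be approximated.

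## 2. Estimation method and asymptotic results

Write $U_t=(X_t,Z_t)$ and $O_t=(U_t,y_t)$, and omit the time index when it is $0$. The user chooses sets of lags $L_U\subset\mathbb Z$, with $0\in L_U$, and $L_y\subset\{1,2,\dots\}$ such that

$$
E(\varepsilon_t|\mathcal G_t)=0,\qquad \mathcal G_t=\sigma(U_{t-i},\,i\in L_U;\ y_{t-i},\,i\in L_y). \tag{2.1}
$$

Three choices are of particular interest.

- **(M)** $\mathcal G_t$ is generated by $U_t$ and the whole past. This is the martingale difference assumption of [23], in the form that its covariance formula requires.
- **(E)** $\mathcal G_t=\sigma(U_t)$. Only $E(\varepsilon|X,Z)=0$ is assumed.
- **(S)** $\mathcal G_t$ is generated by the covariates at all times. This is strict exogeneity.

Let $\gamma=(\beta^\top,\theta^\top)^\top\in\mathbb R^d$, where $d=p+q$, and put

$$
T=\theta_0^\top X,\qquad D=\begin{pmatrix}Z\\ g'(T)X\end{pmatrix},\qquad D^c=D-E(D|T),\qquad W_0=E(D^cD^{c\top}).
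$$

Let $e_\theta=(0^\top,\theta^\top)^\top$, $e_0=e_{\theta_0}$ and $Q=I-e_0e_0^\top$. We write $\|\cdot\|$ for the $L^2$ norm, $\preceq$ for the Loewner order, and $W^-$ for the Moore–Penrose inverse.

An *instrument* is a bounded function of finitely many of the variables that generate $\mathcal G_0$. Let $\mathcal A$ be the space of instruments, and let $\mathcal A_0=\{a\in\mathcal A:E(a|T)=0\}$. With $a_t$ the time shift of $a$, define

$$
\omega(a)=\sum_{t\in\mathbb Z}E(a_0\varepsilon_0\,a_t\varepsilon_t).
$$

For a vector $A$ of instruments, $\omega(A)$ denotes the long-run covariance matrix of $A_t\varepsilon_t$.

An estimator based on instruments has influence function $A\varepsilon$, where $A\in\mathcal A_0^d$ and $E(AD^\top)=Q$. The centring removes the effect of estimating $g$. We define the symmetric matrix $V$ by

$$
x^\top Vx=\inf\{\omega(a):a\in\mathcal A_0,\ E(aD)=Qx\},\qquad x\in\mathbb R^d. \tag{2.2}
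$$

For a bounded weight $G\ge0$, which may include trimming, put

$$
W_G=E\{G(T)D^cD^{c\top}\},\qquad \Sigma_G=W_G^-\,\omega(G(T)D^c)\,W_G^- .
$$

The expansion in [23] gives MAVE the covariance $\Sigma_G$. Under (M) this is the matrix $W_0^-W_2W_0^-$ of their theorem.

**Proposition 1.** *Suppose (C1)–(C5) in Section 5 hold. Then (2.2) defines a matrix $V\succeq0$.*

*(a) Suppose $W_G$ has rank $d-1$. Suppose also that $E|Z\varepsilon|^r<\infty$ for the $r>2$ of (C3), or that (M) holds and $E|Z\varepsilon|^2<\infty$. Then $V\preceq\Sigma_G$.*

*(b) Suppose (C6) holds. Under (M), let $\Omega$ be multiplication by $\sigma^2=E(\varepsilon^2|\mathcal G_0)$. Otherwise suppose that $\omega(a)\le C\|a\|^2$ on $\mathcal A$, and let $\Omega$ be the self-adjoint operator on $L^2(\mathcal G_0)$ with $E(a\,\Omega a)=\omega(a)$. Then there is a function $m^*$ such that $A^*=\Omega^{-1}\{D-m^*(T)\}$ satisfies $E(A^*|T)=0$, and*

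$$
V=\mathcal I^-,\qquad \mathcal I=E[A^*\{D-m^*(T)\}^\top].
$$

Under (M), we have $m^*(T)=E(\sigma^{-2}D|T)/E(\sigma^{-2}|T)$, where $\sigma^2$ may depend on the infinite past. Under (E), we have $\Omega a=\sum_tE(\varepsilon_0\varepsilon_ta_t|U_0)$, so $A^*$ solves an integral equation.

We now describe the estimator. Rescale $X$ so that $|X|<1$, and put

$$
K=\lfloor\log n\rfloor,\qquad \ell=\lceil \exp\sqrt{\log n}\,\rceil,\qquad k=\lceil\sqrt n/\ell\rceil .
$$

Divide $[-1,1)$ into $k$ equal *cells*. Enumerate the indicators of the events that finitely many coordinates of the generators of $\mathcal G_0$ lie in given dyadic intervals. Allowing repetitions, arrange that the $i$th indicator involves no lag larger than $i$ in absolute value. Let $b_t$ be the vector of the first $K$ indicators at time $t$.

One step of the algorithm takes an *input* $(\gamma,f)$, where $f$ approximates $g$, and a block of $N$ consecutive times. Let $\hat b_t$ be $b_t$ minus the average of $b_s$ over those times $s$ in the block for which $\theta^\top X_s$ lies in the same cell as $\theta^\top X_t$. Put

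$$
u_t=y_t-\beta^\top Z_t-f(\theta^\top X_t),\qquad \hat D_t=\begin{pmatrix}Z_t\\ f'(\theta^\top X_t)X_t\end{pmatrix},
$$

$$
\hat\Psi=\frac1N\sum_t\hat b_tu_t,\qquad \hat J=\frac1N\sum_t\hat b_t\hat D_t^\top .
$$

Cut the block into $\lfloor N/\ell\rfloor$ sub-blocks of length $\ell$. Let $\hat\Gamma$ be the average of $\ell^{-1}SS^\top$, where $S$ is the sum of $\hat b_tu_t$ over a sub-block. Define

$$
\hat H=\hat J^\top(\hat\Gamma+I/K)^{-1}\hat J+e_\theta e_\theta^\top,\qquad 
\hat\Lambda=\hat H^{-1}\hat J^\top(\hat\Gamma+I/K)^{-1}. \tag{2.3}
$$

The output $\gamma^+$ is $\gamma+\hat\Lambda\hat\Psi$ with its $\theta$-part rescaled to unit length. If this is undefined, set $\gamma^+=\gamma$.

For the starting value, let $\|f\|_*=\sup|f|+\sup|f'|+\operatorname{Lip}(f')$ on $[-1,1]$. Consider the triples $(\beta,\theta,f)$ with $|\beta|+\|f\|_*\le\log n$, $|\theta|=1$ and $\theta_1\ge0$. Let $\mathcal N_n$ be a minimal $n^{-1/10}$-net of this set, using the supremum distance for $f$. The usual entropy bound for Hölder balls gives $\log|\mathcal N_n|\le n^{1/10}$ for large $n$. Let $(\tilde\gamma,\tilde g)$ minimize the residual sum of squares of the first $\lfloor n/\log n\rfloor$ observations over $\mathcal N_n$.

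**Lemma 1.** *Under (C1)–(C5) there is $c_0\in(0,1/4)$ such that, with probability tending to one, each of*

$$
|\tilde\gamma-\gamma_0|,\qquad \|\tilde g(T)-g(T)\|,\qquad \|\tilde g'(T)-g'(T)\|
$$

*is at most $n^{-c_0}$. The norms are computed with $\tilde g$ held fixed.*

Any pilot estimator with values in $\mathcal N_n$ and with this property, computed from the same observations, may be used instead.

Keep $f=\tilde g$ and start from $\tilde\gamma$. Perform $\lceil\log\log n\rceil$ steps on successive new blocks of length $\lfloor n/\log n\rfloor$. Round each output to an $n^{-1}$-net of $\{|\beta|\le\log n,|\theta|=1\}$ with polynomially many points. Then perform a last step on the remaining times up to $n-K$. Consecutive blocks, including the pilot block, are separated by $\lceil\sqrt n\rceil$ observations, so the last block has length $N\sim n$.

Let $\hat\gamma$ be the output of the last step, and put $\hat V=(I-e_\theta e_\theta^\top)\hat H^{-1}(I-e_\theta e_\theta^\top)$ with the quantities of that step.

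**Theorem 1.** *Suppose (C1)–(C5) in Section 5 hold. Then, for all $x\in\mathbb R^d$ and $z>0$,*

$$
\limsup_{n\to\infty}P\{\sqrt n\,|x^\top(\hat\gamma-\gamma_0)|>z\}\le P\{|N(0,x^\top Vx)|>z\}. \tag{2.4}
$$

*If (C6) also holds, then*

$$
\sqrt n\begin{pmatrix}\hat\beta-\beta_0\\ \hat\theta-\theta_0\end{pmatrix}\xrightarrow{D}N(0,V),\qquad \hat V\xrightarrow{P}V. \tag{2.5}
$$

By (2.4) and Proposition 1(a), the estimator is asymptotically at least as accurate as MAVE, whatever weight and trimming MAVE uses. Under (M), condition (C6) says only that $\sigma^2$ is bounded away from zero.

The next theorem extends the comparison to all regular estimators.

**Theorem 2.** *Suppose (C1)–(C6) hold, together with (C7a) or (C7b). For every $\eta>0$ there is a family of laws $P_{n,x}$, indexed by $x$ in the range of $Q$, with the following properties.*

*(i) $P_{n,0}$ is the true law. Each $P_{n,x}$ satisfies (1.1) and (2.1), with parameter $\gamma_{n,x}=\gamma_0+x/\sqrt n+O(1/n)$ and a link with Lipschitz derivative.*

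*(ii) The family is locally asymptotically normal, and its information matrix on the range of $Q$ is within $\eta$ of $V^-$.*

*(iii) $\sqrt n(\hat\gamma-\gamma_{n,x})\to N(0,V)$ in distribution under $P_{n,x}$.*

*Consequently $\hat\gamma$ is regular along these families, and every estimator that is regular along all of them has asymptotic covariance at least $V$.*

Under (C7b) the laws $P_{n,x}$ are stationary and geometrically mixing. Under (C7a) they start from the true law of the past and need not be stationary. They can be chosen stationary and geometrically mixing if, in addition, $Z$ is bounded and the data form a uniformly ergodic Markov chain of finite order.

## 3. Numerical comparisons

The comparisons in this section are exact asymptotic calculations. In each example the $X_t$ are independent and uniform on the unit ball, $g(v)=v$, $q=1$, and the errors are independent of the covariates. Thus $E(\varepsilon^2|X,Z)$ is constant, and the weights that are optimal for independent data are constant too. MAVE is taken with $G\equiv1$.

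**Example 3.1.** Let $Z_t$ and $s_t$ be independent sequences of independent random signs, independent of $\{X_t\}$. Put $\varepsilon_t=\sigma_ts_t$, where $\sigma_t=1$ if $s_{t-1}=1$ and $\sigma_t=\lambda>0$ otherwise. Conditions (M) and (C7a) hold. MAVE has covariance $E(\sigma^2)W_0^-$, while $V=W_0^-/E(\sigma^{-2})$. The ratio is $(\lambda+\lambda^{-1})^2/4$.

**Example 3.2.** Let $\varepsilon_t$ and $B_t$ be symmetric Markov chains on $\{-1,1\}$, each with lag-one correlation $\phi\in(0,1)$. Let $B_t'$ be independent random signs, and let these sequences and $\{X_t\}$ be mutually independent. Put $Z_t=2B_t+B_t'$, and use only assumption (E). Condition (C7b) holds.

Let $\kappa=(1+\phi^2)/(1-\phi^2)$. The operator $\Omega$ multiplies constants by $(1+\phi)/(1-\phi)$, multiplies $B$ by $\kappa$, and is the identity on the orthogonal complement of these two functions. The optimal instrument for $\beta$ is therefore $2B/\kappa+B'$, which is a nonlinear function of $Z$. The variance of MAVE for $\beta$ is $(4\kappa+1)/25$, while the bound is $\kappa/(\kappa+4)$.

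**Example 3.3.** Keep the errors of Example 3.2, let $Z_t$ be independent random signs, and use (S). Then

$$
\Omega^{-1}a=\frac{(1+\phi^2)a_0-\phi(a_1+a_{-1})}{1-\phi^2},
$$

so $V=W_0^-/\kappa$. MAVE has covariance $W_0^-$.

**Table 1.** Asymptotic variance of MAVE divided by that of $\hat\beta$.

| Example | Parameter values | Ratios |
|---|---|---|
| 3.1 | $\lambda=2,\ 5,\ 10$ | 1.56, 6.76, 25.5 |
| 3.2 | $\phi=0.5,\ 0.9,\ 0.99$ | 1.04, 2.22, 16.6 |
| 3.3 | $\phi=0.5,\ 0.9,\ 0.99$ | 1.67, 9.53, 99.5 |

All three ratios are unbounded, as $\lambda\to\infty$ or $\phi\to1$.

## 4. Conclusion

Under the conditions of Section 5, a single procedure attains the instrument bound for the PLSIM for every choice of lags in (2.1). The bound is never larger than the covariance of MAVE and can be much smaller. In the two cases of Theorem 2 it is the semi-parametric efficiency bound.

The results have limits. For infinite sets of lags other than (M), for example under (S), we prove optimality only among estimators based on instruments. We improve the parametric assertion of Theorem 1 of [23] and do not address its assertion about $\hat g(v)$. Our cells are narrower than the optimal bandwidth for $g$, although their width depends on $n$ alone. Finally, the tuning constants were chosen for the asymptotic theory, and we make no claim about small samples.

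## 5. Assumptions and proofs

For a candidate parameter, put $\mathcal R(\gamma)=E\operatorname{Var}\{(\beta_0-\beta)^\top Z+g(T)\mid\theta^\top X\}$.

**(C1)** The sequence $\{O_t\}$ is stationary and strongly mixing with $\alpha(j)\le Ce^{-cj}$, and (2.1) holds.

**(C2)** $|X|<1$ almost surely. The first coordinate of $X$ has a conditional Lebesgue density given the others, and $T$ has a bounded density.

**(C3)** For some $r>2$, $E(|Z|^r+|\varepsilon|^r\mid X)$ is bounded.

**(C4)** $g'$ is Lipschitz on $[-1,1]$.

**(C5)** $W_0$ has rank $d-1$. For every $\eta>0$, the infimum of $\mathcal R(\gamma)$ over $|\gamma-\gamma_0|\ge\eta$, $|\theta|=1$, $\theta_1\ge0$ is positive.

**(C6)** $\omega(a)\ge c\|a\|^2$ for all $a\in\mathcal A$, and $\omega(h(T))\le C\|h(T)\|^2$ for all bounded $h$.

**(C7a)** (M) holds and $E(|\varepsilon/\sigma|^r\mid\mathcal G_0)$ is bounded.

**(C7b)** $L_U$ is finite and $L_y$ is empty. The observations are bounded and form a Markov chain of finite order. For every $w$, the law of $w$ consecutive observations has a density bounded away from $0$ and $\infty$ with respect to the product of its marginals.

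The mixing condition is that of [23], and (C2)–(C4) are weaker than the corresponding conditions there. In particular, we require no smoothness of densities or of conditional means. Condition (C5) expresses identifiability; the rank condition is also used in the proof in [23].

Condition (C6) is not imposed in [23], and we do not use it for (2.4). Its first inequality holds, for instance, if $L_y$ is empty and the errors contain a nondegenerate additive i.i.d. component independent of the covariates and of the rest of the errors. Its second inequality follows from (C3) under (M), and also when the maximal correlation coefficients of $\{O_t\}$ are summable.

### 5.1. Proof of the main results

The constants $c,C>0$ may change from line to line. We write $x_n\lesssim y_n$ if $x_n\le Cy_n\log^Cn$. For random quantities, $\xi_n=\tilde O(y_n)$ means that for every $s>0$ there is $C$ with

$$
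P(|\xi_n|>y_n\log^Cn)\le C\log^{-s}n .
$$

This follows from $E|\xi_n|\lesssim y_n$. The notation is compatible with products and with sums of polylogarithmically many uniformly bounded terms of this kind, so matrices may be bounded entry by entry. Note that $\ell$ grows faster than every power of $\log n$ and more slowly than every power of $n$.

Call a nonrandom input $(\gamma,f)$ *admissible* if $|\theta|=1$, $\|f\|_*\le\log n$, and it satisfies the three bounds of Lemma 1. For such an input put $\delta=\gamma-\gamma_0$. Since both $\theta$ and $\theta_0$ are unit vectors, $e_0^\top\delta$ and $e_\theta^\top\delta$ are $O(|\delta|^2)$. By (C4),

$$
\Delta:=(\beta_0-\beta)^\top Z+g(T)-g(\theta^\top X)=-D^\top\delta+O(|\delta|^2), \tag{5.1}
$$

with a nonrandom bound on the remainder.

Let $\Pi$ denote conditional expectation given the cell that contains $\theta^\top X$. Put

$$
b^\circ=b-\Pi b,\qquad \xi_t=b_t^\circ\varepsilon_t,\qquad J=E(b^\circ D^\top),\qquad \Gamma=\omega(b^\circ).
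$$

Define $H$ and $\Lambda$ by (2.3), with $J,\Gamma,e_0$ in place of $\hat J,\hat\Gamma,e_\theta$. Let $\Sigma_n=\omega(Q\Lambda b^\circ)$.

The next two lemmas, and the basic Lemmas A.1 and A.2, are proved in Section 5.2.

**Lemma 5.1.** *Assume (C1)–(C5), and take any sequence of admissible inputs.*

*(a) $H$ is invertible for large $n$, and*

$$
H^{-1}\preceq V+e_0e_0^\top+o(1)I,\qquad \Sigma_n\preceq QH^{-1}Q\preceq V+o(1)I .
$$

*(b) If (C6) holds, then $\Sigma_n\to V$. Moreover, for $A\in\mathcal A_0^d$ with $E(AD^\top)=Q$,*

$$
\limsup_n\operatorname{tr}\omega(Q\Lambda b^\circ-A)\le2\operatorname{tr}\{\omega(A)-V\}.
$$

**Lemma 5.2.** *Assume (C1)–(C5). Let $\bar\xi$ be the mean of $\xi_t$ over a block of length $N\in[n/(2\log n),n]$. Uniformly over admissible inputs, $|\Lambda|\lesssim1$, $\bar\xi=\tilde O(n^{-1/2})$, $\hat H^{-1}=H^{-1}+\tilde O(1/\ell)$, and*

$$
\gamma^+-\gamma_0=Q\Lambda\bar\xi+\tilde O\big(n^{-1/2}\ell^{-1}+n^{-c_0}|\delta|\big).
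$$

**Proof of Proposition 1.** For $a\in\mathcal A_0$ we have $e_0^\top E(aD)=E\{ag'(T)T\}=0$. Let $D^M$ be $D$ truncated coordinatewise at $\pm M$ and then centred given $T$. Since $E(D^MD^\top)\to W_0$, the linear map $a\mapsto E(aD)$ sends $\mathcal A_0$ onto the range of $Q$. Hence some $A\in\mathcal A_0^d$ has $E(AD^\top)=Q$.

Complete $\mathcal A_0$ under the seminorm $\omega^{1/2}$. Subtract from each coordinate of $A$ its projection on the closure of $\{a\in\mathcal A_0:E(aD)=0\}$. The Gram matrix of the resulting elements satisfies (2.2), so it is $V$. Approximating the projections shows that, for every $\eta>0$,

$$
\text{some }A\in\mathcal A_0^d\text{ has }E(AD^\top)=Q\text{ and }V\preceq\omega(A)\preceq V+\eta I. \tag{5.2}
$$

Definition (2.2) also gives $V=QVQ$ and

$$
\omega(a)\ge E(aD)^\top V\,E(aD),\qquad a\in\mathcal A_0. \tag{5.3}
$$

For (a), the moment conditions make $(D^M-D^c)\varepsilon$ tend to zero in $L^r$, or in $L^2$ under (M). In both cases $\omega(GD^M)\to\omega(GD^c)$, by Lemma A.1(a) in the first case. Apply (5.3) to $x^\top W_G^-GD^M$ and let $M\to\infty$.

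For (b) under (M), we have $\omega(a)=E(a^2\sigma^2)$, so (C6) gives $\sigma^2\ge c$. Also $E(\sigma^{-2}|T)\ge1/E(\sigma^2|T)\ge c$. The function $m^*$ given after the proposition is therefore bounded and has the required property. In the other case, $\Omega$ is bounded and boundedly invertible. We then take $m^*(T)$ to be the projection of $D$ on $L^2(T)$ in the inner product $E(F\,\Omega^{-1}F')$.

In both cases $x^\top\mathcal Ix=0$ exactly when $x^\top D$ is a function of $T$. By (C5), this gives $\mathcal I^-\mathcal I=Q$.

Instruments are dense under $\omega^{1/2}$, and centring given $T$ is continuous by (C6). Thus $A^*$ is a limit of elements of $\mathcal A_0^d$. Applying (5.3) to approximations of $x^\top\mathcal I^-A^*$ gives $V\preceq\mathcal I^-$.

Conversely, let $a\in\mathcal A_0$ have $E(aD)=Qx$. Its $\omega$-inner product with $A^*$ is $E[a\{D-m^*(T)\}]=Qx$, and $\omega(A^*)=\mathcal I$. The Cauchy–Schwarz inequality gives $\omega(a)\ge x^\top\mathcal I^-x$. ∎

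**Proof of Lemma 1.** We use a consequence of the Bernstein inequality of [16, Theorem 2]. Under (C1), the mean of $m$ consecutive values of a function of $O_t$ bounded by $B$ deviates from its expectation by more than $z$ with probability at most

$$
2\exp\{-cmz^2/(B^2\log^2m)\}.
$$

Let $Y=1+|Z|+|y|$. The squared residual of every candidate is $\lesssim Y^2$. Its part on $\{Y>n^{1/20}\}$ therefore has sample mean and expectation $\tilde O(n^{-(r-2)/20})$, simultaneously for all candidates. For the remaining part, a deviation above $n^{-1/10}$ has probability at most $2\exp(-n^{1/2})$ for large $n$. A union bound over $\mathcal N_n$ shows that all empirical risks are within $n^{-c}$ of their expectations, with probability tending to one.

The net contains a point within $n^{-1/10}$ of the truth. Hence, with probability tending to one,

$$
\mathcal R(\tilde\gamma)\le\|(\tilde\beta-\beta_0)^\top Z+\tilde g(\tilde\theta^\top X)-g(T)\|^2\le n^{-c}. \tag{5.4}
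$$

By (5.1) and Lemma A.2, as $\gamma\to\gamma_0$,

$$
\mathcal R(\gamma)^{1/2}=\|\Delta-E(\Delta|\theta^\top X)\|=(\delta^\top W_0\delta)^{1/2}+o(|\delta|).
$$

So (C5) gives $\mathcal R(\gamma)\ge c\min(1,|\delta|^2)$. Now (5.4) yields $|\tilde\gamma-\gamma_0|\le n^{-c_1}$ and then $\|\rho(T)\|\le n^{-c_1}$, where $\rho=g-\tilde g$ and $c_1>0$.

It remains to bound $\rho'$. For $z\in(0,1)$, cover $[-1,1]$ by $O(z^{-1}\log n)$ intervals of length $z/(4\log n)$. If $|\rho'|>z$ somewhere in one of them, then $|\rho'|\ge z/2$ throughout it. In that interval the set $\{|\rho|\le v\}$ has length at most $4v/z$. Since $T$ has a bounded density,

$$
P\{|\rho'(T)|>z\}\le v^{-2}\|\rho(T)\|^2+Cvz^{-2}\log n .
$$

Take $v=n^{-c_1/2}$ and $z=n^{-c_1/8}$, and use $\sup|\rho'|\lesssim1$. This gives $\|\rho'(T)\|\le n^{-c}$. ∎

**Proof of Theorem 1.** We first reduce to nonrandom inputs. The input $\mathsf s$ of any step takes at most $\exp(2n^{1/10})$ values for large $n$. It is determined by observations that precede those used in the step by at least $\sqrt n-2K$. For any events $E_s$ determined by the latter observations,

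$$
\sum_s|P(\mathsf s=s,E_s)-P(\mathsf s=s)P(E_s)|\le C\exp(2n^{1/10}-c\sqrt n). \tag{5.5}
$$

Up to this error, the input may be treated as independent of the block.

By Lemma 5.2 and (5.5), a preliminary step with an admissible input produces a rounded output whose error is at most

$$
n^{-c_0/2}|\delta|+n^{-1/2}\log^Cn,
$$

except on an event of probability $O(1/\log n)$. The new input is then admissible too. Lemma 1 starts the recursion, and there are $\lceil\log\log n\rceil$ steps. With probability tending to one, the input of the last step is therefore admissible and has $|\delta|\le n^{-1/2}\log^Cn$.

Take any nonrandom sequence of such inputs. Lemma 5.2 gives

$$
\sqrt n(\gamma^+-\gamma_0)=N^{-1/2}\sum_tQ\Lambda\xi_t+o_P(1),\qquad \hat V=QH^{-1}Q+o_P(1). \tag{5.6}
$$

Here we used that $\Sigma_n$ is bounded and that $N\sim n$.

By Lemma 5.1(a), every subsequence has a further subsequence along which $\Sigma_n\to\Sigma\preceq V$. Along it, the sum in (5.6) tends to $N(0,\Sigma)$ by Lemma A.1(c). This proves (2.4) for the chosen inputs. Under (C6), Lemma 5.1 gives $\Sigma=V$ and $QH^{-1}Q\to V$, which proves (2.5) for them.

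The sequence of inputs was arbitrary, so these conclusions are uniform over such inputs. By (5.5) they hold for $\hat\gamma$ and $\hat V$. ∎

Under (C6), the same argument and Lemma 5.1(b) give a further conclusion. For $A\in\mathcal A_0^d$ with $E(AD^\top)=Q$,

$$
\limsup_nE\min\Big\{1,\Big|\sqrt n(\hat\gamma-\gamma_0)-N^{-1/2}\sum_tA_t\varepsilon_t\Big|^2\Big\}\le2\operatorname{tr}\{\omega(A)-V\}, \tag{5.7}
$$

where the sum is over the last block.

**Proof of Theorem 2.** Proposition 1(b) applies in both cases; for (C7b) this is checked below. It suffices to obtain an information matrix equal to $\mathcal I+O(\eta)$.

Choose a smooth function $m:[-1,1]\to\mathbb R^d$ with $\|m(T)-m^*(T)\|\le\eta$. Put $\tau=x/\sqrt n$. Let $\gamma_\tau$ be $\gamma_0+\tau$ with its $\theta$-part normalized, and let $g_\tau=g-\tau^\top m$. The regression function changes by

$$
\Delta_\tau=\beta_\tau^\top Z+g_\tau(\theta_\tau^\top X)-\beta_0^\top Z-g(T)=\tau^\top\{D-m(T)\}+O(|\tau|^2).
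$$

Throughout, $\varepsilon$ denotes the residual at the true parameters. We need a law under which its conditional mean given $\mathcal G_0$ is $\Delta_\tau$.

*Case (C7a).* Let $\zeta$ be $\varepsilon/\sigma$ truncated at $\pm M$, and put

$$
\chi=\frac{\zeta-E(\zeta|\mathcal G_0)}{E(\varepsilon\zeta|\mathcal G_0)} .
$$

By (C7a), $E(\varepsilon\zeta|\mathcal G_0)\ge\sigma(1-CM^{2-r})$. For a large fixed $M$, the variable $\chi$ is therefore bounded, by $B$ say, and

$$
E(\chi|\mathcal G_0)=0,\qquad E(\chi\varepsilon|\mathcal G_0)=1,\qquad 1\le\sigma^2E(\chi^2|\mathcal G_0)\le1+\eta .
$$

Keep the law of the observations before time 1, and keep the conditional law of each $U_t$ given the past. For $t\ge1$, multiply the conditional law of $y_t$ given $\mathcal G_t$ by $1+\Delta_{\tau,t}\chi_t$ when $B|\Delta_{\tau,t}|\le1/2$. Otherwise shift that law by $\Delta_{\tau,t}$. This gives (i).

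Under the true law, $\max_{t\le n}|\Delta_{\tau,t}|\to0$ in probability. On an event of probability tending to one, the log-likelihood ratio is thus

$$
\sum_{t=1}^n\log(1+\Delta_{\tau,t}\chi_t)=n^{-1/2}\sum_{t=1}^nx^\top S_t-\tfrac12x^\top E(SS^\top)x+o_P(1), \tag{5.8}
$$

where $S=\{D-m(T)\}\chi$. The $S_t$ are stationary ergodic martingale differences, and $E(SS^\top)=\mathcal I+O(\eta)$. This gives (ii). Revealing the observations before time 1 to the statistician only strengthens the lower bound.

Suppose in addition that $Z$ is bounded and the data form a uniformly ergodic chain of finite order. The new transition law is then homogeneous and within a factor $1+O(|\tau|)$ of the old one. Doeblin's condition is preserved, and the invariant law changes by $o(1)$ in total variation. The new chain may therefore be started in its invariant law.

*Case (C7b).* The chain and its time reversal satisfy Doeblin's condition. Consequently its maximal correlations decay geometrically, and so do conditional expectations of bounded centred functions in supremum norm. It follows that $\omega(a)\le CE(a^2\varepsilon^2)\le C\|a\|^2$, so Proposition 1(b) applies. Combining the first of these inequalities with (C6) gives $E(\varepsilon^2|U)\ge c$. Hence $\chi=\varepsilon/E(\varepsilon^2|U)$ is bounded.

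Fix $w$ larger than the order of the chain and large enough that a block $\mathbf O$ of $w$ consecutive observations contains $O_0$ and the generators of $\mathcal G_0$. Let $P_w$ be the law of $\mathbf O$. Let $E^\circ$ and $P_w^\circ$ refer to an i.i.d. sequence with the same marginal as $O_t$.

Choose $A^\eta\in\mathcal A^d$ with $\|A^\eta-A^*\|\le\eta$. For $\kappa\in\mathcal A$, define the bounded functions

$$
B=\sum_{t\in\mathbb Z}E(A_t^\eta\varepsilon_t|\mathbf O),\qquad B^\circ[\kappa]=\sum_{t\in\mathbb Z}E^\circ(\kappa_t\chi_t|\mathbf O).
$$

Only times in the block contribute to the second sum. The signed measures $BP_w$ and $B^\circ[\kappa]P_w^\circ$ have total mass zero. Each is a sum over all time shifts, so each has the same marginal on its first $w-1$ coordinates as on its last $w-1$.

We have $E(B\varepsilon|\mathcal G_0)=\Omega A^\eta$. Under $E^\circ$ the responses are independent given all the covariates, and instruments depend on covariates only. Hence, for $F\in\mathcal A$,

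$$
E^\circ(FB^\circ[\kappa])=0,\qquad E^\circ(F\varepsilon B^\circ[\kappa])=E^\circ(F\kappa). \tag{5.9}
$$

Let $L$ be the density of the true law of the generators of $\mathcal G_0$ with respect to their law under $E^\circ$. Put

$$
\kappa_\tau=L\big[\Delta_\tau\{1+\tau^\top E(B|\mathcal G_0)\}-\tau^\top\Omega A^\eta\big],\qquad 
P_w^\tau=(1+\tau^\top B)P_w+B^\circ[\kappa_\tau]P_w^\circ .
$$

For small $\tau$, the measure $P_w^\tau$ is a probability law with equal marginals in the sense just described. It is therefore the block law of a stationary Markov chain of order $w-1$, which satisfies Doeblin's condition uniformly in $\tau$. By (5.9),

$$
\int F(\varepsilon-\Delta_\tau)\,dP_w^\tau=0\qquad\text{for all }F\in\mathcal A .
$$

This gives (i).

Next, $\kappa_\tau=\tau^\top\dot\kappa+O(|\tau|^2)$ uniformly, where $\dot\kappa=L\{D-m(T)-\Omega A^\eta\}$ is bounded and $\|\dot\kappa\|\le C\eta$. Thus

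$$
dP_w^\tau/dP_w=1+\tau^\top(B+B_1)+O(|\tau|^2),\qquad \|B_1\|\le C\eta,
$$

with $B_1$ bounded. The ratio of the transition densities is $1+\tau^\top S+O(|\tau|^2)$, where $S$ is $B+B_1$ minus its conditional mean given the first $w-1$ coordinates. This ratio has conditional mean one, and the ratio of the initial densities tends to one. So the log-likelihood ratio has the expansion on the right of (5.8).

Let $j$ be the last time of the block. By the Markov property, the contribution of $B$ to $S$ is

$$
\sum_t\{E(A_t^\eta\varepsilon_t|O_s,s\le j)-E(A_t^\eta\varepsilon_t|O_s,s<j)\}.
$$

This is the martingale difference of Gordin [9] for $A_t^\eta\varepsilon_t$. The partial sums of the two sequences differ by a bounded amount, so its covariance is $\omega(A^\eta)$. Therefore $E(SS^\top)=\omega(A^\eta)+O(\eta)=\mathcal I+O(\eta)$, which gives (ii).

*Regularity.* Let $A$ be as in (5.2). Under the true law, $N^{-1/2}\sum_tA_t\varepsilon_t$ and $n^{-1/2}\sum_tS_t$ are jointly asymptotically normal. By Le Cam's third lemma [20, Example 6.7], the first sum tends under $P_{n,x}$ to a normal law with covariance $\omega(A)$. We check that its mean is $x$.

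In case (C7a) both summands are martingale differences, and $E(A\varepsilon S^\top)=E[A\{D-m(T)\}^\top]=Q$. In case (C7b) the sum has bounded variance under $P_{n,x}$. Its mean is $\sqrt N\int A\Delta_\tau\,dP_w^\tau$, which tends to $Qx=x$.

Now let $\omega(A)\to V$ and use (5.7) together with contiguity. This proves (iii).

Finally, Hájek's convolution theorem [20, Chapter 8] states that the limit law of a regular estimator in a locally asymptotically normal family with nonsingular information $F$ is $N(0,F^{-1})$ convolved with a probability law. Apply it on the range of $Q$ and let $\eta\to0$. ∎

### 5.2. Proofs of Lemmas 5.1 and 5.2

We begin with two basic lemmas.

**Lemma A.1.** *Assume (C1). Let $\zeta_t$ be the time shifts of a function of $O_{-w},\dots,O_w$, where $w\ge1$. Sums are over a set of $N$ times.*

*(a) For every $m\ge1$,*

$$
\operatorname{Var}\Big(\sum_t\zeta_t\Big)\le CN\{(m+w)\|\zeta\|^2+e^{-cm}\|\zeta\|_r^2\}.
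$$

*For consecutive times, $N^{-1}\operatorname{Var}(\sum_t\zeta_t)$ is within $Cw^2\|\zeta\|_r^2/N$ of the long-run variance.*

*(b) $E|N^{-1}\sum_t\zeta_t-E\zeta|\le C(w/N)^c\|\zeta\|_{r/2}$.*

*(c) Let $\zeta$ depend on $n$, with $E\zeta=0$, $w+\|\zeta\|_r\lesssim1$, and long-run covariance tending to $\Sigma$. For $N\sim n$ consecutive times, $N^{-1/2}\sum_t\zeta_t\to N(0,\Sigma)$ in distribution.*

**Proof.** For (a), bound the covariances at lags up to $2w+m$ by $\|\zeta\|^2$. At a larger lag $j$, use the mixing bound $C\alpha(j-2w)^{1-2/r}\|\zeta\|_r^2$; see [12, Chapter 17]. The same bounds, weighted by $|j|/N$, give the second assertion.

For (b), normalize so that $\|\zeta\|_{r/2}=1$ and truncate at level $v$. By (a), the error is at most $Cv(w/N)^{1/2}+Cv^{1-r/2}$. Optimize over $v$.

For (c), alternate long blocks of length $\lfloor n^s\rfloor$ with short blocks of length $\lfloor n^{s/2}\rfloor$, where $0<s(r-1)<r/2-1$. By (a), the short blocks and the final incomplete block are negligible. The joint characteristic function of the long-block sums differs from the product of their characteristic functions by at most $Cn\alpha(\lfloor n^{s/2}\rfloor-2w)\to0$. By (a), their covariances add up to $N\{\Sigma+o(1)\}$. Their Lyapunov ratio is $\lesssim n^{1-s+sr-r/2}$, which tends to zero. ∎

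Part (a) and dominated convergence have the following consequence. If instruments $a^{(j)}$ are uniformly bounded, involve one fixed finite set of lags, and tend to $a$ in probability, then

$$
\omega(a^{(j)}-a)\to0. \tag{5.10}
$$

**Lemma A.2.** *Assume (C2), and let $\theta\to\theta_0$ and $k\to\infty$. For every fixed $F\in L^2$, both $E(F|\theta^\top X)$ and $\Pi F$ tend to $E(F|T)$ in $L^2$.*

**Proof.** The maps are contractions of $L^2$. It therefore suffices to treat $F=h(T)$ with $h$ continuous, and bounded $F$ with $E(F|T)=0$. The first case follows from uniform continuity.

In the second case write $X=(X_1,X_*)$ and $\theta=(\theta_1,\theta_*)$. Let $\varphi(x_1,x_*)$ be $E(F|X=(x_1,x_*))$ times the conditional density of $X_1$ given $X_*=x_*$. Then

$$
E|\Pi F|\le E|E(F|\theta^\top X)|=\int|q_\theta(v)|\,dv,\qquad 
q_\theta(v)=\theta_1^{-1}E\,\varphi\Big(\frac{v-\theta_*^\top X_*}{\theta_1},X_*\Big).
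$$

Translations and dilations act continuously on $L^1(\mathbb R)$. By dominated convergence, $q_\theta\to q_{\theta_0}=0$ in $L^1$. Since $F$ is bounded, the conditional expectations also tend to zero in $L^2$. ∎

**Proof of Lemma 5.1.** (a) Fix a small $\eta>0$ and take $A$ from (5.2). By martingale convergence, $A$ is a bounded limit in probability of dyadic step functions of the same variables. Choose one sufficiently close to $A$. For large $n$ it has the form $\Lambda_0b$, where $\Lambda_0$ is a fixed matrix padded with zeros.

By Lemma A.2, $\Lambda_0b^\circ$ tends boundedly in probability to $\Lambda_0b-E(\Lambda_0b|T)$. Using (5.10), we obtain for large $n$

$$
M:=\Lambda_0J+e_0e_0^\top=I+O(\eta),\qquad \Lambda_0(\Gamma+I/K)\Lambda_0^\top\preceq V+3\eta I .
$$

For all $x,z\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

$$
(z^\top Mx)^2\le z^\top(V+e_0e_0^\top+3\eta I)z\cdot x^\top Hx .
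$$

Hence $H$ is invertible. Taking $x=H^{-1}M^\top z$ gives $MH^{-1}M^\top\preceq V+e_0e_0^\top+3\eta I$. Since $\eta$ is arbitrary, the first bound follows. The second follows from

$$
\Lambda\Gamma\Lambda^\top\preceq H^{-1}J^\top(\Gamma+I/K)^{-1}JH^{-1}\preceq H^{-1}.
$$

(b) We first prove a semicontinuity property. Suppose $a^{(n)}\in\mathcal A$, $QE(a^{(n)}D)=Qx$, and $E(a^{(n)}|T)\to0$ weakly in $L^2$. Then

$$
\liminf_n\omega(a^{(n)})\ge x^\top Vx. \tag{5.11}
$$

To see this, pass to a subsequence that attains the lower limit. By Mazur's lemma, there are convex combinations $\bar a^{(n)}$ of its terms beyond the $n$th with $\|E(\bar a^{(n)}|T)\|\to0$. By convexity, $\limsup\omega(\bar a^{(n)})$ does not exceed the lower limit in (5.11).

Centre $\bar a^{(n)}$ given $T$. By (C6), this changes $\omega^{1/2}$ by $o(1)$. The centred instruments belong to $\mathcal A_0$, and their cross moments with $D$ tend to $Qx$. Now (5.3) gives (5.11).

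Take $a^{(n)}=x^\top Q\Lambda b^\circ$. Since $\Lambda J=I-H^{-1}e_0e_0^\top$, we have $QE(a^{(n)}D)=Qx$. By (a) and (C6), $\|a^{(n)}\|$ is bounded. Also $\Pi a^{(n)}=0$, so for Lipschitz $h$,

$$
|E\{a^{(n)}h(T)\}|\le C(k^{-1}+|\delta|)\to0 .
$$

Such functions are dense in $L^2(T)$, so (5.11) applies. Together with (a), it gives $\Sigma_n\to V$.

Property (5.11) applies equally to $(a^{(n)}+x^\top A)/2$. The parallelogram identity then gives

$$
\omega(a^{(n)}-x^\top A)\le2x^\top Vx+2x^\top\omega(A)x-4x^\top Vx+o(1).
$$

Sum this over the coordinate vectors $x$. ∎

**Proof of Lemma 5.2.** By Lemma 5.1(a), $H^{-1}$ is bounded uniformly over admissible inputs. We also have $|J|+|\Gamma|\lesssim1$ and $(\Gamma+I/K)^{-1}\preceq KI$, so $|\Lambda|\lesssim1$. Lemma A.1(a) gives $\bar\xi=\tilde O(n^{-1/2})$.

*Cell means.* Work with one coordinate of $b$. For a cell $\mathcal C$, let $p_{\mathcal C}$ be its probability and $N_{\mathcal C}$ the number of visits in the block. Let $S_{\mathcal C}$ be the sum of $b_t^\circ$ over these visits, and put $\bar b_{\mathcal C}=S_{\mathcal C}/N_{\mathcal C}$, with $0/0=0$.

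The probability that some cell with $p_{\mathcal C}<n^{-2}$ is visited is $O(n^{-1/2})$, so we may discard such cells. For the others, Lemma A.1(a) with $m=C\log n$ gives

$$
ES_{\mathcal C}^2+\operatorname{Var}N_{\mathcal C}\lesssim Np_{\mathcal C}.
$$

Hence $P(N_{\mathcal C}<Np_{\mathcal C}/2)\lesssim1/(Np_{\mathcal C})$. Split according to this event and use $|\bar b_{\mathcal C}|\le1$. We obtain

$$
E\bar b_{\mathcal C}^2\lesssim1/(Np_{\mathcal C}),\qquad E(N_{\mathcal C}\bar b_{\mathcal C}^2)\lesssim1. \tag{5.12}
$$

Let $F$ be a function of $O_0$ with $E(|F|^r|X)$ bounded, and put $F^\circ=F-\Pi F$. Let $S^F_{\mathcal C}$ be the sum of $F_t^\circ$ over the visits to $\mathcal C$. As above, $E(S^F_{\mathcal C})^2\lesssim Np_{\mathcal C}$, so $E|\bar b_{\mathcal C}S^F_{\mathcal C}|\lesssim1$.

On a visit to $\mathcal C$ we have $\hat b_t=b_t^\circ-\bar b_{\mathcal C}$, and these values sum to zero. Therefore

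$$
\frac1N\sum_t\hat b_tF_t=\frac1N\sum_tb_t^\circ F_t^\circ-\frac1N\sum_{\mathcal C}\bar b_{\mathcal C}S^F_{\mathcal C}
=\frac1N\sum_tb_t^\circ F_t^\circ+\tilde O(n^{-1/2}\ell^{-1}). \tag{5.13}
$$

*The statistics $\hat\Psi$ and $\hat J$.* Write $u=\varepsilon+\Delta+\rho(\theta^\top X)$, where $\rho=g-f$. Since $\Pi\varepsilon=0$, (5.13) shows that $\varepsilon$ contributes $\bar\xi+\tilde O(n^{-1/2}\ell^{-1})$ to $\hat\Psi$.

Admissibility gives $\|\hat D-D\|\lesssim n^{-c_0}$. By (5.1), $\Delta$ therefore contributes $-\hat J\delta+\tilde O(n^{-c_0}|\delta|)$.

For the last term, we may subtract from $\rho(\theta^\top X)$ the value of $\rho$ at the centre of the cell. The absolute value of the difference is $\lesssim k^{-1}\{|\rho'(T)|+|\delta|+k^{-1}\}$. Its contribution is thus $\tilde O(n^{-c_0}/k)=\tilde O(n^{-1/2}\ell^{-1})$. Altogether,

$$
\hat\Psi=\bar\xi-\hat J\delta+\tilde O(n^{-1/2}\ell^{-1}+n^{-c_0}|\delta|). \tag{5.14}
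$$

Applying (5.13) to the coordinates of $D$, and then Lemma A.1(a), gives $\hat J=J+\tilde O(n^{-c_0})$.

*The statistic $\hat\Gamma$.* We have

$$
\hat b_tu_t-\xi_t=\hat b_t(u_t-\varepsilon_t)+(\hat b_t-b_t^\circ)\varepsilon_t .
$$

Admissibility gives $\|u-\varepsilon\|\lesssim n^{-c_0}$. By (5.12), $N^{-1}\sum_t|\hat b_t-b_t^\circ|^2=\tilde O(k/N)$. The coordinates of $\hat b_t-b_t^\circ$ are bounded, so Hölder's inequality and (C3) yield

$$
N^{-1}\sum_t|\hat b_tu_t-\xi_t|^2=\tilde O(n^{-c}).
$$

By the Cauchy–Schwarz inequality, replacing $\hat b_tu_t$ by $\xi_t$ changes $\hat\Gamma$ by $\tilde O(\ell n^{-c})$.

After this replacement, $\hat\Gamma$ is an average of $\lfloor N/\ell\rfloor$ time shifts of one matrix. That matrix involves $O(\ell)$ consecutive observations and has $L^{r/2}$ norm $\lesssim\ell$. By Lemma A.1(b), the average is within $\tilde O(\ell^Cn^{-c})$ of its expectation. By Lemma A.1(a), the distance from the expectation to $\Gamma$ is $\lesssim1/\ell$. Thus $\hat\Gamma=\Gamma+\tilde O(1/\ell)$, and consequently

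$$
\hat H^{-1}=H^{-1}+\tilde O(1/\ell),\qquad \hat\Lambda=\Lambda+\tilde O(1/\ell).
$$

*The update.* The identity $\hat\Lambda\hat J=I-\hat H^{-1}e_\theta e_\theta^\top$ is exact, and $e_\theta^\top\delta=O(|\delta|^2)$. Hence (5.14) gives

$$
v:=\delta+\hat\Lambda\hat\Psi=\Lambda\bar\xi+\tilde O(n^{-1/2}\ell^{-1}+n^{-c_0}|\delta|).
$$

Normalizing the $\theta$-part of $\gamma_0+v$ gives $\gamma^+-\gamma_0=Qv+O(|v|^2)$, which completes the proof. ∎
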